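# Sharp Margin Bounds under Neural Collapse in Deep Bias-Free ReLU Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Rangamani, Xu, Banburski, Liao and Poggio bound the test error of a deep classifier through the product $\rho$ of its Frobenius norms, and suggest that Neural Collapse is unrelated to generalization. We determine how far that bound can be improved, with and without collapse. We consider bias-free ReLU networks of depth $L$ and any width that fit two classes in the unit ball with margin one. Let $\Lambda\ge1$ measure how unequal the feature norms of the two classes become in the hidden layers. The number of samples that guarantees small test error for all such networks is the solution $\kappa\ge 1$ of
$$\kappa^{1/L}+\min(\kappa,\Lambda^2)^{-1/L}=\rho^{2/L}.$$
This holds up to logarithms and factors polynomial in $L$, in the worst case over distributions. The lower bound applies for $L\ge3$ once $\kappa$ exceeds a polynomial in $L$. It uses networks of width at most three with zero square loss and no within-class variability in any hidden layer. If every hidden layer is fully collapsed, including alignment of the weights, the answer drops to $\rho^2/2^L$. Collapse of the last layer alone cannot bring it below $\kappa^{1-1/L}$, where $\kappa$ is the value for $\Lambda=\infty$ and $L\ge4$.

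## 1 Introduction

It is commonly expected that a network that fits its training set with small norm will generalize. For the product $\rho$ of Frobenius norms, the standard guarantee needs about $\rho^2$ samples [3]. Rangamani et al. [1, Appendix D] use such a bound to compare solutions of the square loss problem, and note that they have no matching lower bound. They also ask whether Neural Collapse (NC) [2] bears on generalization, and argue that it does not. How many samples does a given norm really require, and does that number change if the network is collapsed?

For the bias-free binary classifiers of [1], the answer depends on which collapse properties hold and in which layers. The table gives the worst-case sample size $N$, up to logarithms and factors polynomial in $L$. Each row after the first is both an upper and a lower bound. The lower bounds need $L\ge3$ and apply once this sample size exceeds a polynomial in $L$.

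| Known on the training set, besides margin one | Equation for $N$ | $N$ when $\rho^{2/L}=3$ |
|---|---|---|
| Nothing (standard upper bound) | $N^{1/L}=\rho^{2/L}$ | $3^L$ |
| Nothing, or NC1 in every hidden layer | $N^{1/L}+N^{-1/L}=\rho^{2/L}$ | $(2.618\ldots)^L$ |
| NC1 and NC2 in every hidden layer | $N^{1/L}+1=\rho^{2/L}$ | $2^L$ |
| NC1, NC2 and NC3 in every hidden layer | $N^{1/L}+N^{1/L}=\rho^{2/L}$ | $1.5^L$ |

Here NC1 says that features are constant on each class. NC2 says that the uncentered class means are orthogonal and of equal norm. NC3 says that the next layer reads only their span. The second and third rows are the endpoints of a single law in the imbalance $\Lambda$, whose upper bound does not require exact collapse.

**Related Work** Golowich, Rakhlin and Shamir [3] bound the Rademacher complexity of the ball $\{\rho\le R\}$ by $O(R\sqrt{L/N})$, and Sellke [4] refines the factor $\sqrt L$. The ball contains all single neurons of norm $R$, so its Rademacher complexity cannot yield a better dependence on $R$.

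Other bounds use spectral or Schatten norms [5, 6, 7]. The product of spectral norms does not account for our result. A network with first layer $I$, middle layers $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and readout $(1,-1)$ separates $e_1$ from $e_2$ with $\Lambda=1$. Its squared spectral norms multiply to $4^L/8$, while $\kappa\le3^L$.

Collapse in intermediate layers was studied in [10, 11]. Hui, Belkin and Nakkiran [9] give experimental evidence that collapse on the training set need not carry over to test data. Galanti, Galanti and Ben-Shaul [12] bound the test error through the depth at which nearest-class-center separation appears. We know of no earlier matching upper and lower bounds for collapsed networks of given norm.

Several ideas below come from elsewhere. Sums of $2/L$-th powers are familiar from the cost of deep linear networks [13]. That each dimension carried through a deep ReLU network costs one unit per layer underlies [14], and related two-class computations appear in [11, 15]. Our upper bound adapts the all-layer margin of Wei and Ma [8] and uses the peeling argument of [3]. The distributions with rare points follow [16].

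**Our Contributions**

- We prove a width-independent bound on the test error in terms of $\rho$ and $\Lambda$ (Theorem 1). For fixed $\rho^{2/L}$ it improves on $\rho^2$ by a factor exponential in depth.
- We match it for every $\Lambda$, up to the factors stated above, with interpolating networks that satisfy NC1 in every hidden layer (Theorem 2).
- We show that collapse in the last layer changes the answer little (Corollary 1), and find the answer under full collapse in all hidden layers (Theorem 3).

**Outline** Section 2 proves the upper bound and Section 3 gives the constructions. Section 4 treats Neural Collapse, and Section 5 discusses the scope of the results. Appendix A contains a covering estimate.

## 2 Norm, Imbalance and Generalization

The sample $S=\{(x_n,y_n)\}_{n=1}^N$ is drawn i.i.d. from a distribution with $\|x\|\le1$ and $y=\pm1$, in any finite dimension. A network of depth $L\ge2$ computes
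$$h_0=x,\qquad h_j=\sigma(W_jh_{j-1})\quad(1\le j<L),\qquad f=W_Lh_{L-1}\in\mathbb R,$$
where $\sigma$ is the ReLU. The widths are arbitrary. Put $B_j=\|W_j\|_F$, $\rho=\prod_jB_j$ and $\operatorname{err}(f)=\mathbb P(yf(x)\le0)$. The letter $C$ denotes absolute constants.

We say that the network *separates* $S$ if both labels occur in $S$ and $y_nf(x_n)\ge1$ for all $n$. A quasi-interpolating solution of the square loss has this margin after a slight rescaling of $W_L$.

For a separating network, define
$$\Lambda_+=\max\Big(1,\max_{u,v,j}\frac{\|h_j(u)\|}{\|h_j(v)\|}\Big),\qquad \Lambda_-=\max\Big(1,\max_{u,v,j}\frac{\|h_j(v)\|}{\|h_j(u)\|}\Big).$$
Here $u$ ranges over positive training inputs, $v$ over negative ones, and $1\le j<L$. The *imbalance* is $\Lambda=\Lambda_+\Lambda_-$. It equals one exactly when, in each hidden layer, all training features have the same norm.

We show below that separation forces $\rho\ge2^{L/2}$. For such $\rho$ and $\Lambda\in[1,\infty]$, let $\kappa_L(\rho,\Lambda)$ be the unique $\kappa\ge1$ with
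$$\kappa^{1/L}+\min(\kappa,\Lambda^2)^{-1/L}=\rho^{2/L}.\tag{1}$$
Equivalently,
$$\kappa_L(\rho,\Lambda)=\min\Big\{e^{L\operatorname{arccosh}(\rho^{2/L}/2)},\ \big(\rho^{2/L}-\Lambda^{-2/L}\big)^L\Big\}.\tag{2}$$
This is nondecreasing in both arguments, and $2^{-L}\rho^2\le\kappa_L\le\rho^2$.

**Theorem 1** *Let $L,N\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every depth-$L$ network that separates $S$ satisfies*
$$\operatorname{err}(f)\le C\,\frac{L^{12}\,\kappa_L(\rho,\Lambda)\log^2N+\log(2/\delta)}{N}.$$

The proof follows one negative training input through the network. We show that positive training inputs tolerate errors of a certain size in every layer. We then show that describing the network to that accuracy takes about $\kappa_L$ bits, whatever its width.

**Gains along and across a trajectory** Let $\sigma_j=\sigma$ for $j<L$, and let $\sigma_L$ be the identity. For an input $v$, write $v_j=h_j(v)$ for $j<L$ and $v_L=f(v)$. If $f(v)\ne0$, define
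$$\beta_j=\frac{\|v_j\|}{\|v_{j-1}\|},\qquad \alpha_j=\sqrt{B_j^2-\beta_j^2}.$$
Let $P_j$ be the orthogonal projection onto $v_j^\perp$. Write $d(a,b)$ for the distance from $a$ to the ray $\{cb:c\ge0\}$. Note that $d(a,b)\le\|a\|$ and $d(a,b)\|b\|=d(b,a)\|a\|$.

**Lemma 1** *For $1\le j\le L$ we have $\|W_jP_{j-1}\|_F\le\alpha_j$. For $c\ge0$ and $r\perp v_{j-1}$,*
$$\|\sigma_j(W_j(cv_{j-1}+r))-cv_j\|\le\alpha_j\|r\|.\tag{3}$$
*For every input $u$ we have $d(u_j,v_j)\le\alpha_j\,d(u_{j-1},v_{j-1})$.*

**Proof** Let $e=v_{j-1}/\|v_{j-1}\|$. The first claim follows from $B_j^2=\|W_je\|^2+\|W_jP_{j-1}\|_F^2$ and $\|W_je\|\ge\beta_j$. It implies (3), because $\sigma_j$ is 1-Lipschitz and positively homogeneous.

If $\langle u_{j-1},e\rangle\ge0$, the last claim follows from (3). Otherwise $j=1$, since hidden features are nonnegative. The matrix $U=W_1-\sigma(W_1e)e^\top$ has Frobenius norm $\alpha_1$, and $W_1u\le Uu$ entrywise. Hence $\|u_1\|\le\alpha_1\|u\|=\alpha_1d(u,v)$. ∎

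From now on the network separates $S$. We take a negative training input $v$, with gains $\alpha_j,\beta_j$, and a positive training input $u$, with gains $\alpha'_j,\beta'_j$.

Since $d(u_L,v_L)=f(u)\ge1$, Lemma 1 gives $\prod\alpha_j\ge1$. Also $\prod\beta_j=|f(v)|/\|v\|\ge1$. Thus $\rho^2\ge\prod2\alpha_j\beta_j\ge2^L$, as claimed. Put
$$A_j=B_1\alpha_2\cdots\alpha_j,$$
so that $A_1=B_1$ and $A_L\ge1$.

**Lemma 2** *For $1\le j\le l\le L$,*
$$T_{j,l}:=A_j\prod_{j<i\le l}\alpha'_i\prod_{i>l}\beta'_i\le2\sqrt{\kappa_L(\rho,\Lambda)}.$$

**Proof** For nonnegative $t_i,r_i$, Hölder's inequality gives
$$\Big(\prod t_i\Big)^{2/L}+\Big(\prod r_i\Big)^{2/L}\le\prod(t_i^2+r_i^2)^{1/L}.\tag{4}$$
Take
$$(t_i,r_i)=\begin{cases}(\alpha_i,\beta_i)&i\le j,\\(\alpha'_i,\beta'_i)&j<i\le l,\\(\beta'_i,\alpha'_i)&i>l.\end{cases}$$
Then $t_i^2+r_i^2=B_i^2$ and $T_{j,l}=B_1t_2\cdots t_L$. We compare $T_{j,l}^2$ with each term of (2).

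For the first term, Lemma 1 applied to $v$ and to $u$ gives
$$\prod_{i\le j}\alpha_i\beta_i\ge d(u_j,v_j)\|v_j\|,\qquad d(v_j,u_j)\|u_j\|\prod_{i>j}\alpha'_i\beta'_i\ge|f(v)|f(u)\ge1.$$
Hence $\prod t_ir_i\ge1$. For this step only, exchange $t_1$ and $r_1$ if needed so that $t_1\ge B_1/\sqrt2$, and put $T=\prod t_i$. By (4), $T^{2/L}+T^{-2/L}\le\rho^{2/L}$. So $T^2$ is at most the first term of (2), and $T_{j,l}^2\le2T^2$.

For the second term, we claim that $\prod r_i\ge1/\Lambda$. If $l<L$, Lemma 1 gives $\prod_{i>l}\alpha'_i\ge1/\|v_l\|$, and therefore
$$\prod r_i\ge\|v_j\|\cdot\frac{\|u_l\|}{\|u_j\|}\cdot\frac1{\|v_l\|}\ge\frac1{\Lambda_+\Lambda_-}.$$
If $j<l=L$, the product is at least $\|v_j\|/\|u_j\|\ge1/\Lambda_+$. If $j=L$, it is at least one.

Now replace $t_1$ by $B_1$, which at most doubles $t_1^2+r_1^2$. By (4),
$$T_{j,l}^{2/L}\le2^{1/L}\rho^{2/L}-\Lambda^{-2/L}\le(2\cdot2^{1/L}-1)\big(\rho^{2/L}-\Lambda^{-2/L}\big).$$
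The last step uses $\rho^{2/L}\ge2\Lambda^{-2/L}$. Since $2\cdot2^{1/L}-1\le4^{1/L}$, the lemma follows. ∎

**Lemma 3** *Let $K\ge\sqrt{\kappa_L(\rho,\Lambda)}$. Suppose that $H_1=u_1$ and that, for $1\le j<L$,*
$$\|\tilde H_j-H_j\|\le\frac{A_j}{4L^2K},\qquad H_{j+1}=\sigma_{j+1}(W_{j+1}\tilde H_j).$$
*Then $H_L\ge1/2$.*

**Proof** Put $\tilde H_0=u$ and $\tilde H_L=H_L$. Define $\Delta_0=0$ and $\Delta_l=\alpha'_l\Delta_{l-1}+A_l/(4L^2K)$. Since $\|u_l\|\prod_{i>l}\beta'_i=f(u)\ge1$, Lemma 2 gives
$$\frac{\Delta_l}{\|u_l\|}\le\frac1{4L^2K}\sum_{j\le l}T_{j,l}\le\frac1{2L}.$$

Write $\tilde H_l=\lambda_lu_l+r_l$ with $r_l\perp u_l$. We show by induction that $\|r_l\|\le\Delta_l$ and $\lambda_l\ge1-l/(2L)$. This holds for $l=0$. If it holds for $l-1$, then (3) along $u$ shows that $\tilde H_l$ is within $\Delta_l$ of $\lambda_{l-1}u_l$. Projecting onto $u_l^\perp$ and onto $u_l$ gives both claims for $l$. Finally, $H_L=\lambda_Lf(u)\ge1/2$. ∎

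**Describing the network** Consider functions of $(x,c)$, where $\|x\|\le1$ and $c\in[0,\infty)^{L-1}$. Let $\mathcal G_0$ be the absolutely convex hull of the functions
$$\langle w,x\rangle\quad(\|w\|\le1),\qquad\min(\gamma c_j,1)\quad(\gamma\ge0,\ 1\le j<L).$$
Let $\mathcal G_{j+1}$ be the absolutely convex hull of $\mathcal G_j\cup\{\sigma\circ g:g\in\mathcal G_j\}$. The slope $\gamma$ is unrestricted. Appendix A proves the following estimate.

**Lemma 4** *On any $n$ points and for $0<\epsilon\le1$, the class $\mathcal G_L$ has an $\epsilon$-cover in the maximum norm whose cardinality has logarithm at most $CL\epsilon^{-2}\log^2(2n/\epsilon)$.*

**Lemma 5** *Let $X$ be a set of at most $2N$ inputs, and let $1\le K\le\sqrt{2N}$. There is a family $\mathcal D$ of subsets of $X$, with $\log|\mathcal D|\le CL^{12}K^2\log^2N$, that has the following property. Suppose a network separates a sample with inputs in $X$, and $\kappa_L(\rho,\Lambda)\le K^2$. Then some member of $\mathcal D$ contains all positive inputs of that sample and no $x$ with $f(x)\le0$.*

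**Proof** Put
$$R=2^{L/2}K,\qquad\epsilon=\frac1{24L^2K},\qquad\eta=\frac\epsilon{LR},\qquad\Gamma=(\eta\mathbb Z\cap[0,R])^{L-1}.$$
Every network in question has $\rho\le R$. Throughout, $c_0=0$.

*The family.* Fix an $\epsilon$-cover of $2L\,\mathcal G_L$ on $X\times\Gamma$. A *description* consists of $L$ elements $\hat G_1,\dots,\hat G_L$ of the cover and powers of two $a_1,\dots,a_{L-1}\in[1/R,2R]$. Call $c\in\Gamma$ *plausible* for $x$ if
$$|c_j-c_{j-1}-a_j\hat G_j(x,c)|\le2\epsilon a_j\qquad(1\le j<L).$$
The description *accepts* $x$ if $\hat G_L(x,c)>2\epsilon$ for every plausible $c$. Let $\mathcal D$ consist of the accepted sets of all descriptions.

We have $\log|X\times\Gamma|\le CL^2\log N$. Lemma 4 at accuracy $\epsilon/(2L)$ bounds the log-cardinality of the cover by $CL^{11}K^2\log^2N$. This gives the bound on $|\mathcal D|$.

*The description of a network.* Fix a negative training input $v$. Given $(x,c)$, run the network on $x$, but overwrite the component along $v_j$ in each hidden layer:
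$$H_1=h_1(x),\qquad\tilde H_j=c_jv_j+P_jH_j,\qquad H_{j+1}=\sigma_{j+1}(W_{j+1}\tilde H_j).$$
Put $E_j=H_j-c_{j-1}v_j$ for $j<L$, and $E_L=\sigma(H_L)$. Then
$$E_{j+1}=\sigma(c_jW_{j+1}v_j+W_{j+1}P_jE_j)-\sigma(c_jW_{j+1}v_j)\qquad(1\le j<L).\tag{5}$$
The case $j=L-1$ uses $f(v)<0$. By Lemma 1, $\|E_j\|\le A_j$ for all $(x,c)$.

We claim that $\langle b,E_j\rangle\in(2j-1)A_j\mathcal G_j$ for every unit vector $b$. For $j=1$ this follows from Cauchy–Schwarz over the rows of $W_1$.

For the inductive step, let $U_i$ be row $i$ of $W_{j+1}P_j$. Put
$$g_i=\langle U_i,E_j\rangle,\qquad M_i=\|U_i\|A_j,\qquad w_i=(W_{j+1}v_j)_i,\qquad m_i=\min(c_j|w_i|,M_i).$$
Then $|g_i|\le M_i$, $g_i\in(2j-1)M_i\mathcal G_j$ and $m_i\in M_i\mathcal G_0$. Coordinate $i$ of (5) equals $\sigma(g_i+m_i)-m_i$ if $w_i\ge0$, and $\sigma(g_i-m_i)$ if $w_i<0$. In both cases it belongs to $(2j+1)M_i\mathcal G_{j+1}$. Since $\sum_i|b_i|M_i\le A_{j+1}$, the claim follows.

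Both $A_j$ and $\|v_j\|$ lie between $1/\prod_{i>j}B_i$ and $\prod_{i\le j}B_i$, so their ratio lies in $[1/R,R]$. Let $a_j$ be the least power of two that is at least $A_j/\|v_j\|$. By the claim, the functions
$$G_j=\frac{\langle v_j,E_j\rangle}{a_j\|v_j\|^2}\quad(j<L),\qquad G_L=\frac{E_L}{A_L}$$
belong to $2L\,\mathcal G_L$. Choose each $\hat G_j$ within $\epsilon$ of $G_j$. The definitions give
$$\tilde H_j-H_j=(c_j-c_{j-1}-a_jG_j)\,v_j.\tag{6}$$

*Positive training inputs are accepted.* Let $c$ be plausible for such an input. By (6),
$$\|\tilde H_j-H_j\|\le3\epsilon a_j\|v_j\|\le6\epsilon A_j=\frac{A_j}{4L^2K}.$$
Lemma 3 gives $H_L\ge1/2$, and Lemma 2 gives $A_L=T_{L,L}\le2K$. Thus $\hat G_L\ge1/(4K)-\epsilon>2\epsilon$.

*Inputs with $f(x)\le0$ are rejected.* Choose $c_j$ successively by rounding the nonnegative number $\langle v_j,H_j\rangle/\|v_j\|^2$ down to a multiple of $\eta$. Then $\|\tilde H_j\|\le\|H_j\|\le\prod_{i\le j}B_i$. Hence $c_j\le\rho$ and $c\in\Gamma$.

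The coefficient in (6) has absolute value at most $\eta\le\epsilon a_j$, so $c$ is plausible. Rounding in layer $j$ changes the output by at most $\eta\|v_j\|\prod_{i>j}B_i\le\eta\rho$. Therefore $H_L\le L\eta\rho\le\epsilon$. Since $A_L\ge1$, we get $\hat G_L(x,c)\le2\epsilon$. ∎

**Proof of Theorem 1** We use the double-sample argument [17]. Fix $K$ as in Lemma 5 and $p\ge8/N$. Let $\mathcal E$ be the event that some network separates $S$, has $\kappa_L(\rho,\Lambda)\le K^2$, and has $\mathbb P(y=1,f(x)\le0)>p$.

Draw an independent sample $S'$ of size $N$. Given $S\in\mathcal E$ and such a network, Chebyshev's inequality shows that with probability at least $1/2$ it errs on at least $pN/2$ positive examples of $S'$. Apply Lemma 5 to the pooled inputs. Some member of $\mathcal D$ then omits no positive example of $S$ and at least $pN/2$ positive examples of $S'$.

Now exchange the $n$-th examples of $S$ and $S'$ with probability $1/2$, independently for each $n$. This preserves the joint distribution and the family $\mathcal D$. A fixed member of $\mathcal D$ has the property just described with probability at most $2^{-pN/2}$. Thus
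$$\mathbb P(\mathcal E)\le2\exp(CL^{12}K^2\log^2N)\,2^{-pN/2}.$$

Negating the labels and $W_L$ gives the same bound for errors on the negative class. Take a union bound over both classes and over $K^2=2^i\le2N$, $i\ge0$, allowing failure probability $\delta2^{-i-2}$ for each. This covers all networks with $\kappa_L\le N$. For the others the bound exceeds one. ∎

## 3 Constructions

We now show that Theorem 1 has the right dependence on both $\rho$ and $\Lambda$.

**Theorem 2** *Let $L,N\ge3$, $R\ge2^{L/2}$ and $\Lambda\in[1,\infty]$. Suppose that $\kappa=\kappa_L(R,\Lambda)\ge1600L^7$. There is a distribution for which, with probability at least $1/2$, both labels occur in $S$ and some depth-$L$ network with hidden widths at most three has these properties:*

1. *It interpolates: $f(x_n)=y_n$ for all $n$.*
2. *In every hidden layer, the training features are constant on each class and the two class means are orthogonal.*
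3. *It has $\rho\le R$ and imbalance at most $\Lambda$.*
4. *Its test error is at least $\min\{1/4,\ \kappa/(CL^7N)\}$.*

**Proof** Put
$$\theta=L^{-1/2},\qquad M=1600L^4,\qquad K=\sqrt{\kappa/M},\qquad t=K^{1/L},\qquad D=\lfloor K^2/L^3\rfloor.$$
Then $D\ge1$ and $K\ge L^{3/2}>e$.

*The distribution.* Work in $\mathbb R^{D+2}$. Let $a=\sqrt{1-\theta^2}$ and $\omega=\min\{1/(2D),1/(8N)\}$. The point $ae_1$ has label $+1$ and mass $1/2$. Each of the $D$ *rare* points $ae_2+\theta e_{i+2}$ has label $-1$ and mass $\omega$. The point $ae_2$ has label $-1$ and the remaining mass.

The expected number of rare draws is at most $D/8$. By Markov's inequality, with probability at least $3/4$ at least half of the rare points are absent from $S$. Call the absent ones *unseen*. Their total mass is then at least
$$\omega D/2=\min\{1/4,\ D/(16N)\}.\tag{7}$$
Both labels occur with probability at least $3/4$. It remains to build a network with properties 1–3 that misclassifies every unseen point.

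Let $x^+=\langle e_1,x\rangle/a$ and $x^-=\langle e_2,x\rangle/a$. For $0<\zeta\le1/(\theta K)$, define
$$z(x)=\frac\zeta\theta\sum_{i\text{ unseen}}\langle e_{i+2},x\rangle.$$
This linear form vanishes on $S$ and equals $\zeta$ on unseen points. Its norm is at most $\zeta\sqrt D/\theta\le\theta$.

*Case A: $K<\Lambda$.* We let one class grow while the other shrinks, and use the large channel to switch off the small one. Take $\zeta=1/(\theta K)$, $n_j=\min(j,L-j)$ and $m=\lfloor L/2\rfloor+1$, so that $2\le m<L$. Starting from $p_0=x^++z(x)$ and $q_0=x^-$, define
$$p_j=\sigma(t^{n_j-n_{j-1}}p_{j-1}),\qquad q_j=\sigma\big(t^{n_{j-1}-n_j}q_{j-1}-\mathbf 1_{j=m}\,\theta t\,p_{j-1}\big)$$
for $1\le j<L$. The output is $f=t^{-1}p_{L-1}-tq_{L-1}$.

The training features are $(t^{n_j},0)$ on the positive class and $(0,t^{-n_j})$ on the negative class. Thus properties 1 and 2 hold, and the imbalance is at most $t^L=K<\Lambda$. Since $1+n_{m-1}+n_m=L$, an unseen point has $q_m=t^{-n_m}\sigma(1-\theta K\zeta)=0$. Its output is $\zeta>0$.

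Each layer has squared norm at most $t^2+t^{-2}$, apart from a factor $a^{-2}+\theta^2\le e^{3/L}$ in layer 1 and a factor $1+\theta^2\le e^{1/L}$ in layer $m$. Hence $\rho^2\le e^{4/L}(t^2+t^{-2})^L$. On the other hand, (1) and the inequality $\cosh(s+s')\ge\cosh s\cosh s'$ for $s,s'\ge0$ give
$$R^{2/L}\ge\kappa^{1/L}+\kappa^{-1/L}\ge(t^2+t^{-2})\cosh\frac{\log M}L.$$
Since $\log M\ge4$, the last factor is at least $1+8/L^2\ge e^{4/L^2}$. So $\rho\le R$.

*Case B: $K\ge\Lambda$.* Now the signal $z$ must grow faster than the positive class is allowed to. We store part of it as a deficit in a third neuron. That neuron is inactive on the positive class, so it helps the signal without enlarging that class.

Take $\zeta=\theta/K$ and $w=\Lambda^{-1/L}$, so that $1/t\le w\le1$. Since $w^L\le1\le t^L$, there are $m\in\{1,\dots,L\}$ and $b\in[w,t]$ with
$$w^{m-1}\,b\,t^{L-m}=1.\tag{8}$$
Then $t^{L-m}\le w^{-m}\le t^m$. So $m\ge L/2$, and in particular $m\ge2$. Define
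$$g=\min\{t/w,\Lambda^{1/(m-1)}\},\qquad\cos^2\varphi=wg/t,\qquad\pi_j=\sqrt{1+\theta^2}\,(wg)^j,$$
with $\cos\varphi>0$ and $\sin\varphi\ge0$.

Starting from $z_0=z(x)$ and $q_0=x^-$, the layers $1\le j<m$ compute
$$\begin{aligned}p_j&=\sigma(t\cos\varphi\,z_{j-1}+\mathbf 1_{j=1}\pi_1x^+),\\ q_j&=\sigma(wq_{j-1}),\\ r_j&=\sigma(\theta wq_{j-1}-t\sin\varphi\,z_{j-1}).\end{aligned}$$
Here $z_j$ abbreviates the linear form $\cos\varphi\,p_j+\sin\varphi\,(\theta q_j-r_j)$. By induction, $(p_j,q_j,r_j)$ equals

- $(\pi_j,0,0)$ on the positive point;
- $(0,w^j,\theta w^j)$ on negative training points;
- $(t^j\zeta\cos\varphi,\ w^j,\ \theta w^j-t^j\zeta\sin\varphi)$ on unseen points, where $z_j=t^j\zeta$.

The last formula needs $t^j\zeta\le\theta w^j$. This holds because (8) gives $\zeta(t/w)^{m-1}=\theta b/t\le\theta$.

Put $b'=w^{m-L}/\pi_{m-1}$ and
$$\ell=\begin{cases}\dfrac t\theta\,z_{m-1}&\text{if }m<L,\\[2mm]\dfrac t{\theta\sin\varphi}\,(\theta q_{m-1}-r_{m-1})&\text{if }m=L.\end{cases}$$
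We check below that $\sin\varphi>0$ when $m=L$. In that case the output is $f=b'p_{m-1}-bq_{m-1}+\ell$. If $m<L$, layer $m$ computes
$$p_m=\sigma(b'p_{m-1}),\qquad q_m=\sigma(bq_{m-1}-\ell).$$
The remaining hidden layers are then $\operatorname{diag}(w,t)$, and the readout is $(w,-t)$.

On negative training points $\ell=0$. On the positive point $\ell\ge0$, with equality if $m=L$. Together with (8), this gives properties 1 and 2. On unseen points $\ell=t^{m-L}=bq_{m-1}$, so $f>0$.

The ratio of the positive to the negative feature norm is $g^j$ for $j<m$, and $(t/w)^{L-j}$ for $j\ge m$. Both lie in $[1,\Lambda]$, the latter because $t^{L-m}\le w^{-m}$. So the imbalance is at most $\Lambda$.

It remains to bound the norm. First, $b'\le t$. If $g=t/w$, this follows from $\pi_{m-1}\ge t^{m-1}$ and $w^{m-L}\le t^{L-m}\le t^m$. Otherwise $\pi_{m-1}\ge w^{m-1-L}$, so $b'\le w$.

Second, $\|\ell\|\le2Lt$. If $m<L$, then $\|\ell\|^2\le(L+1)t^2$. If $m=L$, then $\Lambda=b/w\le t/w$, so $g\le(t/w)^{1/2}$ and $\cos^2\varphi\le t^{-1/2}\le e^{-1/(2L)}$. Thus $\sin^2\varphi\ge1/(3L)$ and $\|\ell\|^2\le3L(L+1)t^2\le4L^2t^2$.

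Consequently $B_m\le(\sqrt2+2L)t\le\frac52Lt$. Reading off the other matrices,
$$\frac{B_j^2}{t^2+w^2}\le\begin{cases}(1+\theta^2)/a^2+\theta^2\le7/3&j=1,\\1+\theta^2&1<j<m,\\1&j>m.\end{cases}$$
Hence $\rho^2\le\frac73\cdot e\cdot\frac{25}4L^2(t^2+w^2)^L\le\sqrt M\,(t^2+w^2)^L$. Finally, $\kappa\ge\Lambda^2$ and $t\ge w$, so
$$R^{2/L}=M^{1/L}t^2+w^2\ge\frac{M^{1/L}+1}2(t^2+w^2)\ge M^{1/(2L)}(t^2+w^2).$$
Thus $\rho\le R$. ∎

These distributions are easy to learn. The function $x^+-x^-$ equals the label on the whole support. A depth-$L$ network computes it there with $\rho=2^{L/2}/a$, which is within a factor $1+O(1/L)$ of the least possible norm.

## 4 Neural Collapse

For two classes, the centered class means always form a simplex. We therefore use the uncentered form of NC2, as in work on bias-free deep networks [11]. At a hidden layer $j$, the conditions are:

- **NC1.** There are vectors $\mu_j^\pm$ with $h_j(x_n)=\mu_j^{y_n}$ for all $n$.
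- **NC2.** The vectors $\mu_j^+$ and $\mu_j^-$ are orthogonal and have equal norm.
- **NC3.** The rows of $W_{j+1}$ lie in the span of $\mu_j^+$ and $\mu_j^-$.

Theorems 1 and 2 with $\Lambda=\infty$ give the second row of the table. With $\Lambda=1$ they give the third: NC1 and NC2 in every layer imply $\Lambda=1$, and the networks of Theorem 2 then satisfy both conditions.

We next consider collapse in the last layer, which is the setting of [1, 2].

**Corollary 1** *Let $L\ge4$, $N\ge3$ and $R\ge2^{L/2}$, and suppose that $\kappa'=\kappa_L(R,\infty)^{1-1/L}\ge1600L^7$. The conclusion of Theorem 2 holds with $\Lambda=\infty$ and $\kappa'$ in place of $\kappa$, for a network whose last hidden layer satisfies NC1–NC3 and all four conditions of [2].*

**Proof** Put $\tau=R^2/2^L\ge1$. By (2),
$$\log\kappa_{L-1}(R/\sqrt2,\infty)=(L-1)\operatorname{arccosh}(\tau^{1/(L-1)})\ge\log\kappa'.$$
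Apply Theorem 2 at depth $L-1$ with norm $R/\sqrt2$ and $\Lambda=\infty$, so that Case A applies. Replace the readout by the hidden layer $\operatorname{diag}(t^{-1},t)$ followed by the readout $(1,-1)$. This preserves $f$ and multiplies $\rho$ by $\sqrt2$.

The last training features are now $e_1$ and $e_2$. The classifier is their difference, so it is self-dual and implements the nearest-class-center rule. ∎

When NC1–NC3 hold in many layers, each such layer removes a factor of two from $\rho^2$.

**Theorem 3** *Let $L\ge2$ and $N\ge3$.*

*(a) Fix $1\le k<L$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every network that separates $S$ and satisfies NC1–NC3 in layers $k,\dots,L-1$ has*
$$\operatorname{err}(f)\le C\,\frac{k^{12}L\,2^{k-L}\rho^2\log^2N+\log(2/\delta)}N.$$

*(b) Let $R^2\ge6\cdot2^L$. There is a distribution for which, with probability at least $1/2$, both labels occur and some interpolating network with $\rho\le R$ satisfies NC1–NC3 in every hidden layer and has test error at least $\min\{1/4,\ 2^{-L}R^2/(CN)\}$.*

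**Proof** (a) Rescale the layers, without changing $f$ or $\rho$, so that $\|\mu_j^\pm\|=1$ for $k\le j<L$. For an arbitrary input, put $p_j=\langle\mu_j^+,h_j\rangle\ge0$ and $q_j=\langle\mu_j^-,h_j\rangle\ge0$.

For $k<j<L$, write $W_j\mu_{j-1}^\pm=\mu_j^\pm-n_j^\pm$. Here $n_j^\pm$ is the negative part, so it is nonnegative and orthogonal to $\mu_j^\pm$. Put $\nu_j^2=\|n_j^+\|^2+\|n_j^-\|^2$. By NC3, $B_j^2=2+\nu_j^2$ and
$$h_j=\sigma\big(p_{j-1}(\mu_j^+-n_j^+)+q_{j-1}(\mu_j^--n_j^-)\big).$$
Entrywise, $h_j$ is at least the argument of $\sigma$ and at most $p_{j-1}\mu_j^++q_{j-1}\mu_j^-$. Therefore
$$q_j\le q_{j-1},\qquad p_j\ge p_{j-1}-\nu_jq_{j-1}.$$

The output is $f=\gamma_+p_{L-1}-\gamma_-q_{L-1}$, where $\gamma_\pm\ge1$ and $\gamma_+^2+\gamma_-^2=B_L^2$. With $\nu=\sum_j\nu_j$, every input satisfies
$$f\ge g:=\gamma_+p_k-(\gamma_-+\gamma_+\nu)q_k.$$
The function $g$ is a network of depth $k+1$ that separates $S$. Its readout has norm at most $B_L(1+\nu)$, and
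$$(1+\nu)^2\le L\Big(1+\sum_j\nu_j^2\Big)\le2L\prod_{k<j<L}\frac{B_j^2}2.$$
Its squared product of norms is therefore at most $4L\,2^{k-L}\rho^2$.

Every error of $f$ on the positive class is an error of $g$. A symmetric construction handles the negative class. Apply Theorem 1 at depth $k+1$ to both networks, bounding $\kappa_{k+1}$ by the squared product of norms.

(b) Use the distribution of Section 3 with $\theta=a=1/\sqrt2$ and $D=\lfloor R^2/(6\cdot2^L)\rfloor$, and define $z$ with $\zeta=2$. Let the first layer compute $(\sigma(x^++z(x)),\sigma(x^-))$. Follow it by identity layers and the readout $(1,-1)$.

The training features are $e_1$ and $e_2$ in every hidden layer, and unseen points have output $+1$. The norm satisfies $\rho^2\le2^{L-1}(4+8D)\le R^2$. The error bound is (7). ∎

**Predictions** Write $\rho^2=2^L\tau$, so that $\tau\ge1$ measures the excess over the least possible norm. The results have the following consequences.

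- For fixed $\tau>1$ and $L\to\infty$, (2) gives $\log\kappa_L(\rho,\infty)\sim\sqrt{2L\log\tau}$. A network of nearly minimal norm, collapsed in its last layer, can thus have test error at least $1/4$ after superpolynomially many samples in $L$.
- The inequality $2s-\lambda\le s^2/\lambda$ in (2) gives $\kappa_L(\rho,\Lambda)\le\Lambda^2\tau^2$. If $\tau$ and $\Lambda$ are bounded, polynomially many samples in $L$ suffice, even without NC1.
- For fixed $\rho^{2/L}>2$, the last three rows of the table grow exponentially in $L$ at three different rates.

## 5 Discussion

Rangamani et al. [1] suggest that Neural Collapse is independent of generalization. For worst-case guarantees at a given norm, our results support this for variability collapse, even in every layer. They nearly support it for the complete set of conditions in the last layer. It fails for collapse across depth: equal feature norms improve the optimal guarantee, and alignment of the weights improves it again.

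The two terms of (1) explain why. Memorizing $N$ examples takes a path of total gain about $\sqrt N$, which costs $N^{1/L}$ per layer. A bias-free network must also carry a second direction to keep the classes apart. It can save on that direction by letting one class become much smaller than the other, and $\Lambda$ limits the saving.

**Limitations** The results concern two classes, a scalar output, and fully connected ReLU networks without biases or normalization layers. The upper and lower bounds differ by a polynomial in $L$ and a factor $\log^2N$, which we have not optimized. The improvement over $\rho^2$ is large when $\rho^{2/L}$ is moderate and $L$ is large, and it disappears as $\rho\to\infty$ at fixed depth. Theorem 3 assumes exact collapse. Finally, the lower bounds show what norm and collapse can certify. We do not claim that gradient descent reaches the networks we construct.

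## A Covering numbers

We use two published results. Below, the $s_i$ are independent uniform signs.

- *Contraction* [18, equation (4.20)]. For bounded $T\subset\mathbb R^m$ and convex increasing $F$,
$$\mathbb EF\Big(\sup_{t\in T}\sum_is_i\sigma(t_i)\Big)\le\mathbb EF\Big(\sup_{t\in T}\sum_is_it_i\Big).$$
- *Covers from fat-shattering* [19, Lemma 3.5]. There are absolute constants $c,C>0$ with the following property. If a class of $[-1,1]$-valued functions has fat-shattering dimension at most $d$ at scale $c\epsilon$, where $0<\epsilon\le1$, then on any $n$ points it has an $\epsilon$-cover in the maximum norm of log-cardinality at most $C(1+d)\log^2(2n/\epsilon)$.

**Proof of Lemma 4** All functions in $\mathcal G_L$ take values in $[-1,1]$. Fix $m$ points $(x_i,c^{(i)})$ and put
$$X_j=\sup_{g\in\mathcal G_j}\sum_{i=1}^ms_i\,g(x_i,c^{(i)}).$$
The variable $X_0$ is the maximum of $L$ variables:
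$$\Big\|\sum_is_ix_i\Big\|\qquad\text{and}\qquad\sup_{\gamma\ge0}\Big|\sum_is_i\min(\gamma c^{(i)}_j,1)\Big|\quad(1\le j<L).$$
The first has mean at most $\sqrt m$. For the others, write $\min(\gamma c,1)=\int_0^1\mathbf 1\{\gamma c>r\}\,dr$ and order the points by decreasing $c^{(i)}_j$. The supremum is then at most the largest absolute partial sum of the signs. Its mean is at most $2\sqrt m$ by Doob's inequality.

Each of these variables changes by at most $2$ when one sign is flipped. The bounded differences inequality gives, for $\lambda>0$,
$$\mathbb Ee^{\lambda X_0}\le L\exp(2\lambda\sqrt m+\lambda^2m/2).$$

The variable $X_{j+1}$ is the maximum of $X_j$ and the two suprema of $\pm\sum_is_i\,\sigma(g(x_i,c^{(i)}))$ over $g\in\mathcal G_j$. By contraction and the symmetry of the signs, $\mathbb Ee^{\lambda X_{j+1}}\le3\,\mathbb Ee^{\lambda X_j}$. Applying Jensen's inequality and optimizing $\lambda$, we obtain
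$$\mathbb EX_L\le2\sqrt m+\sqrt{2m\log(3^LL)}\le4\sqrt{Lm}.$$

If the $m$ points are shattered at scale $\epsilon$, then $\mathbb EX_L\ge m\epsilon$, so $m\le16L/\epsilon^2$. The covering theorem now gives the lemma. ∎
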